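# Finite-Horizon Equivalents of Nonlinear Power Systems: An Exponential Gap Between Positive and Signed Line Reactances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossless power systems with classical generators, driven on a fixed time interval by bounded voltages at a fixed number of ports. We ask how many generators a reduced power system needs to reproduce the port currents within $\varepsilon$, relative to the total rating. The per-unit generator data of both systems are assumed bounded, while the bus networks are arbitrary. First, we show that aggregation into $\exp(\varepsilon^{-C/\log\log(1/\varepsilon)})$ clusters always suffices, whatever the original size. Next, we show that $\varepsilon^{-C/\log\log(1/\varepsilon)}$ generators suffice if some lines of the reduced system may have negative reactance. Finally, we prove that with positive reactances the first bound is optimal up to the value of $C$. This holds for every reduction method, and already for one port. The obstruction is nonlinear, since the linearizations of our hard systems have very small equivalents with positive reactances.

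## I. Introduction

Transient stability studies seldom model a whole grid. The part outside the area of interest is replaced by a *dynamic equivalent*, a smaller model meant to draw the same currents at the boundary buses [2]. Engineers want this model to consist of generators and lines, and they usually obtain it by aggregating coherent generators. Two basic questions are how many generators a given accuracy requires, and whether another method can do better than aggregation.

Mlinarić et al. [1] related exact aggregation of nonlinear power systems to equitable partitions and left error bounds as an open problem. We answer both questions, in the worst case, for their model equipped with ports. We fix the time horizon, the number of ports, a bound on the port voltages, and a bound on the per-unit generator data of the original and reduced systems. Let
$$h(\varepsilon):=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
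We prove the following.

1. Every power system can be aggregated, with error $\varepsilon$, to $\exp(e^{Ch(\varepsilon)})$ generators.
2. If line reactances of either sign are allowed, then $e^{Ch(\varepsilon)}=\varepsilon^{-o(1)}$ generators suffice. The reduced network matrix remains symmetric positive semidefinite.
3. For some one-port power systems, every equivalent with positive reactances has at least $\exp(e^{ch(\varepsilon)})$ generators, however it is constructed.

Thus aggregation attains the optimal growth rate among methods that return a network with positive reactances, and this sign condition alone has an exponential cost.

For linear networks, error bounds are available for clustering [3], [4] and for balanced truncation followed by a Laplacian realization [5]. Projection methods for nonlinear swing equations are developed in [6], [7], but they do not return a network of generators and lines. We know of no earlier bounds on the size of a nonlinear equivalent in terms of its accuracy alone.

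Several of our tools have precedents. Widths of reachable sets are estimated in [8], and the combination of a covering with holomorphic Taylor expansions follows [9]. Reweighting a subset of components is the idea of hyper-reduction by cubature [10], [11]. The lower bound uses the bracket calculus of mechanical control systems [12] and the entropy proof of edge isoperimetry on the cube [13]. It is also guided by the relation between equitable partitions and tree homomorphism counts [14].

Section II specifies the model. Sections III and IV give the two upper bounds, and Section V gives the lower bounds. Section VI compares them on an example. Three technical lemmas are proved in the Appendix.

## II. System Description

There are $n$ generators. The $i$th has internal voltage $\mathbf E_i=E_iz_i$, where $z_i=e^{\imath\delta_i}$ and $E_i$ is constant. It is joined to its own bus, which has voltage $\mathbf V_i$, by a reactance $\chi_i>0$. We call $\mu_i:=\chi_i^{-1}$ its *rating* and put $L_{\mathrm D}:=\operatorname{diag}(\mu)$.

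Among the non-generator buses, $m$ are *ports*, with prescribed voltages $u(t)\in\mathbb C^m$ and injected currents $y(t)/\imath$. The bus network is connected and lossless, with positive line reactances. Eliminating the other non-generator buses leaves the Laplacian $\Lambda$ of a connected weighted graph on the generator buses and ports [15]. The equations are
$$M_i\ddot\delta_i+D_i\dot\delta_i=f_i-\mu_i\operatorname{Im}(\mathbf E_i\overline{\mathbf V}_i),\tag{1a}$$
$$L_{\mathrm D}(\mathbf E-\mathbf V)=\Lambda_{11}\mathbf V+\Lambda_{12}u,\qquad y=\Lambda_{21}\mathbf V+\Lambda_{22}u.\tag{1b}$$

We call (1), together with an initial condition, a *power system*. We call it a *signed power system* if $\Lambda$ is only required to be symmetric positive semidefinite with $\Lambda\mathbb 1=0$. A positive off-diagonal entry of $\Lambda$ then represents a line with negative reactance.

In both cases, (1b) gives
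$$\mathbf V=X\mathbf E+Bu,\qquad y=Yu-B^{\mathsf T}L_{\mathrm D}\mathbf E,\tag{2}$$
where
$$X:=(L_{\mathrm D}+\Lambda_{11})^{-1}L_{\mathrm D},\quad B:=-(L_{\mathrm D}+\Lambda_{11})^{-1}\Lambda_{12},\quad Y:=\Lambda_{22}+\Lambda_{21}B.$$
The matrix $L_{\mathrm D}X$ is symmetric, and $X$ has norm at most one with respect to $\|v\|_\mu^2:=\sum_i\mu_i|v_i|^2$. For a power system, $L_{\mathrm D}+\Lambda_{11}$ is an $M$-matrix, so in addition
$$X\ge0,\quad B\ge0\quad\text{entrywise},\qquad X\mathbb 1+B\mathbb 1=\mathbb 1.\tag{3}$$

**Definition 1.** The *data* of generator $i$ are $M_i/\mu_i$, $D_i/\mu_i$, $f_i/\mu_i$, $E_i$, $\dot\delta_i(0)$, and $\delta_i(0)\in[-\pi,\pi]$. A possibly signed power system is *$\kappa$-bounded* if $\sum_i\mu_i\le\kappa$ and, for all $i$,
$$\kappa^{-1}\le \frac{M_i}{\mu_i}\le\kappa,\quad 0\le \frac{D_i}{\mu_i}\le\kappa,\quad \frac{|f_i|}{\mu_i}\le\kappa,\quad 0<E_i\le\kappa,\quad|\dot\delta_i(0)|\le\kappa.$$

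The bound on $\sum_i\mu_i$ is a choice of base power. Nothing is assumed about $n$, the topology, the magnitudes of the line reactances, or the ratios between ratings.

Fix $T,\rho>0$. An *input* is a piecewise continuous $u:[0,T]\to\mathbb C^m$ with $\|u(t)-\mathbb 1\|_\infty\le\rho$. For $\rho\ge1$, this includes short circuits at the ports.

**Definition 2.** Two systems are *$\varepsilon$-equivalent* if $\|y(t)-\widehat y(t)\|_\infty\le\varepsilon$ for all inputs and all $t\in[0,T]$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa,m,T,\rho$ and may change between occurrences. The thresholds implicit in "small" and "large" depend on the same quantities. Hats mark quantities of the reduced system. Products and quotients of vectors are entrywise.

## III. Aggregation of Power Systems

Let $P\in\{0,1\}^{n\times\widehat n}$ be the matrix whose columns indicate the clusters of a partition of the generators. As in [1], the aggregated system sums $M_i,D_i,f_i,\mu_i$ over each cluster, averages $E_i$ and the initial conditions, and has
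$$\widehat\Lambda=\operatorname{diag}(P,I)^{\mathsf T}\Lambda\operatorname{diag}(P,I).\tag{4}$$
It is a power system, and it is $\kappa$-bounded if the original is.

Merging generator buses is known to stiffen the network [2]. We therefore first insert a bus at the midpoint of every reactance $\chi_i$ and regard it as the generator bus. This doubles each $\mu_i$ and leaves $\delta$ and $y$ unchanged. The new bus meets a single line, whose susceptance is the new $\mu_i$. Eliminating buses does not increase diagonal entries, so afterwards
$$[\Lambda]_{ii}\le\mu_i\quad\text{for every generator }i.\tag{5}$$
We call this step followed by aggregation *midpoint aggregation*.

**Theorem 3.** *For every $\kappa$-bounded power system and small $\varepsilon$, there is a partition with at most $\exp(e^{Ch(\varepsilon)})$ clusters whose midpoint aggregation is a $2\kappa$-bounded, $\varepsilon$-equivalent power system. Moreover, $\|\delta(t)-P\widehat\delta(t)\|_\infty\le\varepsilon$ for all inputs and all $t\in[0,T]$.*

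The proof rests on two propositions. The first confines all trajectories to a neighborhood of one small subspace.

**Proposition 4.** *For every $\kappa$-bounded power system and small $\eta$, there is a subspace $\mathcal S_0\subseteq\mathbb R^n$ of dimension at most $e^{Ch(\eta)}$ with the following property. For all inputs and all $t\in[0,T]$, the vectors $\delta(t)$, $\operatorname{Re}\mathbf E(t)$, and $\operatorname{Im}\mathbf E(t)$ lie within $\eta$ of $\mathcal S_0$ in the maximum norm.*

*Proof.* Put $x=(\delta,\dot\delta)$ and $\gamma(t)=(t,\int_0^t\operatorname{Re}u,\int_0^t\operatorname{Im}u)$. By (2), the dynamics have the form
$$dx=\sum_{a=0}^{2m}G_a(x)\,d\gamma_a\tag{6}$$
with entire vector fields $G_a$. We use maximum norms. By (3), $\|G_a(x)\|\le C(1+\|x\|)$ for real $x$. Also, on each complex ball about the origin, the $G_a$ and their Jacobians have bounds independent of $n$ and of the network. We will drive (6) by paths other than $\gamma$, including complex ones.

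Fix a large integer $J$, an input, and a time $t$. Let $\tau=T/J$ and $r=\lfloor t/\tau\rfloor$. For $0\le j\le r$, let $p_j$ be a point of $\tau\mathbb Z^{2m+1}$ nearest to $\gamma(j\tau)$. Let $\sigma_j$ be the segment from $p_{j-1}$ to $p_j$, and call $(\sigma_1,\dots,\sigma_r)$ the *skeleton*. Since $p_0=0$ and $\|p_j-p_{j-1}\|\le C\tau$, there are at most $C^J$ skeletons.

For $1\le j\le r$, let $\ell_j$ be the closed loop that goes straight from $p_{j-1}$ to $\gamma((j-1)\tau)$, follows $\gamma$ to $\gamma(j\tau)$, goes straight to $p_j$, and returns along $\sigma_j$. Let $\ell_{r+1}$ go straight from $p_r$ to $\gamma(r\tau)$ and follow $\gamma$ to $\gamma(t)$. Each $\ell_j$ has length at most $C\tau$.

For $\lambda\in\mathbb C$, let $x^\lambda$ be the state reached from $x(0)$ by driving (6) successively with the increments of
$$\lambda\ell_1,\ \sigma_1,\ \dots,\ \lambda\ell_r,\ \sigma_r,\ \lambda\ell_{r+1}.$$
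A segment that is immediately retraced has no effect, so $x^1=x(t)$. For $\lambda=0$, the driving path is real and has length at most $C$, so the trajectory is bounded by $C$.

Compare the trajectories for $\lambda$ and for $0$ as long as their distance is at most one. Along $\lambda\ell_j$, the state moves by at most $C|\lambda|\tau$. For $j\le r$ the loop is closed, so subtracting the initial values of the $G_a$ under the integral bounds the net displacement by $C|\lambda|^2\tau^2$. The distance $e_j$ after $\sigma_j$ therefore satisfies
$$e_j\le(1+C\tau)(e_{j-1}+C|\lambda|^2\tau^2),\qquad e_0=0.$$
Hence the distance never exceeds $C(|\lambda|^2+|\lambda|)\tau$, which is less than one for $|\lambda|\le c\sqrt J$. On that disc, $x^\lambda$ is holomorphic in $\lambda$ and bounded by $C$.

Let $\varphi(x)$ be one of $\delta$, $E\cos\delta$, $E\sin\delta$. By Cauchy's estimates, the degree-$J$ Taylor polynomial of $\lambda\mapsto\varphi(x^\lambda)$ approximates $\varphi(x(t))$ at $\lambda=1$ within $C(c\sqrt J)^{-J}\le J^{-J/4}$.

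It remains to locate the Taylor coefficients. By the Chen–Fliess expansion [16], composition with the flow along $\lambda\ell_j$ has the Taylor series
$$\sum_w\lambda^{|w|}I_w(\ell_j)\,G_w.$$
Here $w$ runs over words in $\{0,\dots,2m\}$, the numbers $I_w(\ell_j)$ are real iterated integrals, and $G_w$ is the corresponding iterated Lie derivative. Thus the coefficient of $\lambda^p$ in $\varphi(x^\lambda)$ is a real combination of vectors indexed by tuples $(w_1,\dots,w_{r+1})$ of total length $p$. These vectors depend on $u$ and $t$ only through the skeleton.

There are at most $2^{2J+1}(2m+1)^J$ tuples of total length at most $J$. Let $\mathcal S_0$ be the span of their vectors, over all skeletons and the three choices of $\varphi$. Then $\dim\mathcal S_0\le C^J$. Taking $J=\lceil5h(\eta)\rceil$ gives $J^{-J/4}\le\eta$. ∎

Let $\mathcal S$ be the span of $\mathcal S_0$, $X\mathcal S_0$, the columns of $B$, the vector $\mathbb 1$, and the six data vectors. Then $\dim\mathcal S\le e^{Ch(\eta)}$. By (2) and (3), the real and imaginary parts of $\mathbf V(t)$ also lie within $\eta$ of $\mathcal S$.

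The second proposition is an error bound for an arbitrary partition.

**Proposition 5.** *Consider a $\kappa$-bounded power system satisfying (5). Suppose that, within each cluster, the data, $\delta_i(t)$, and $\mathbf V_i(t)$ vary by at most $\eta$, for all inputs and all $t\in[0,T]$. Then the aggregated system is $C\eta$-equivalent, and $\|\delta-P\widehat\delta\|_\infty\le C\eta$.*

*Proof.* Let the matrix $R$ select one generator from each cluster, and put
$$r=L_{\mathrm D}(PR\mathbf E-\mathbf E)-(L_{\mathrm D}+\Lambda_{11})(PR\mathbf V-\mathbf V).$$
By (5), the $i$th absolute row sum of $\Lambda$ is at most $2\mu_i$. Hence $|r_i|\le C\mu_i\eta$. Multiplying the first equation of (1b) by $P^{\mathsf T}$ and comparing with its reduced version gives
$$\widehat{\mathbf V}-R\mathbf V=\widehat X\bigl(\widehat{\mathbf E}-R\mathbf E+\widehat L_{\mathrm D}^{-1}P^{\mathsf T}r\bigr).$$
By (3) for the reduced system,
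$$\|\widehat{\mathbf V}-R\mathbf V\|_\infty\le\|\widehat{\mathbf E}-R\mathbf E\|_\infty+C\eta.$$
Lemma 14 now bounds $\widehat\delta-R\delta$ and $\widehat{\mathbf V}-R\mathbf V$ by $C\eta$, and the same bound follows for $P\widehat\delta-\delta$ and $P\widehat{\mathbf V}-\mathbf V$. Finally, $\widehat y-y=\Lambda_{21}(P\widehat{\mathbf V}-\mathbf V)$, and the entries in the $i$th column of $\Lambda_{21}$ have modulus at most $\mu_i$. ∎

*Proof of Theorem 3.* Insert the midpoint buses and form $\mathcal S$ for the resulting $2\kappa$-bounded system. The functionals $v\mapsto v_i$ lie in the dual unit ball of $(\mathcal S,\|\cdot\|_\infty)$. By a volume comparison, this ball is covered by at most $(3/\eta)^{\dim\mathcal S}$ balls of radius $\eta$.

Assign each generator to a ball containing its functional. Two generators in the same cluster then satisfy $|v_i-v_j|\le2\eta\|v\|_\infty$ for all $v\in\mathcal S$. The data, $\delta(t)$, and $\mathbf V(t)$ are bounded by $C$, so they vary by at most $C\eta$ within clusters. Apply Proposition 5 and take $\eta=c\varepsilon$. ∎

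## IV. Reduction with Signed Reactances

The exponential in Theorem 3 arises when the subspace $\mathcal S$ is converted into a partition. With signed reactances, the subspace can be used directly.

**Theorem 6.** *For every $\kappa$-bounded power system and small $\varepsilon$, there is a $\kappa$-bounded, $\varepsilon$-equivalent signed power system with at most $e^{Ch(\varepsilon)}$ generators. Each of its generators is an original generator with the same data and a new rating. The total rating is unchanged.*

We first construct the reduced system. Let the columns of $\Phi$ be a basis of $\mathcal S$ with $\Phi^{\mathsf T}L_{\mathrm D}\Phi=I$. If $\Phi_i$ is the $i$th row, this reads $I=\sum_i\mu_i\Phi_i^{\mathsf T}\Phi_i$. By Carathéodory's theorem for cones, the identity is also a combination of at most $(\dim\mathcal S)^2$ of the matrices $\Phi_i^{\mathsf T}\Phi_i$, with weights $\widehat\mu_i>0$.

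Keep the corresponding generators, with ratings $\widehat\mu_i$ and unchanged data. Let $R$ select them, so that $(R\Phi)^{\mathsf T}\widehat L_{\mathrm D}R\Phi=I$. Define
$$Q:=\Phi(R\Phi)^{\mathsf T}\widehat L_{\mathrm D},$$
and define $\widehat\Lambda$ by (4) with $Q$ in place of $P$. Substituting $v=\Phi a$ shows that
$$QRv=v,\qquad Q^{\mathsf T}L_{\mathrm D}v=\widehat L_{\mathrm D}Rv\qquad(v\in\mathcal S).\tag{7}$$
Since $\mathbb 1\in\mathcal S$, we have $Q\mathbb 1=\mathbb 1$ and $\sum_i\widehat\mu_i=\sum_i\mu_i$. The result is therefore a $\kappa$-bounded signed power system. Its network equations are exact on $\mathcal S_0$.

**Proposition 7.** *If $(\widetilde{\mathbf E},\widetilde{\mathbf V},u,\widetilde y)$ solves (1b) and $\widetilde{\mathbf E}\in\mathcal S_0+\imath\mathcal S_0$, then $(R\widetilde{\mathbf E},R\widetilde{\mathbf V},u,\widetilde y)$ solves the reduced version of (1b). In particular, $\widehat B=RB$.*

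*Proof.* We have $\widetilde{\mathbf V}=X\widetilde{\mathbf E}+Bu\in\mathcal S+\imath\mathcal S$. By (7),
$$\widehat L_{\mathrm D}R(\widetilde{\mathbf E}-\widetilde{\mathbf V})=Q^{\mathsf T}L_{\mathrm D}(\widetilde{\mathbf E}-\widetilde{\mathbf V})=Q^{\mathsf T}\Lambda_{11}Q\,R\widetilde{\mathbf V}+Q^{\mathsf T}\Lambda_{12}u,$$
and $\widetilde y=\Lambda_{21}Q\,R\widetilde{\mathbf V}+\Lambda_{22}u$. The last claim is the case $\widetilde{\mathbf E}=0$. ∎

*Proof of Theorem 6.* At each time, Proposition 4 provides $\widetilde{\mathbf E}\in\mathcal S_0+\imath\mathcal S_0$ with $\|\mathbf E-\widetilde{\mathbf E}\|_\infty\le2\eta$. Proposition 7 and (2) give
$$\widehat{\mathbf V}-R\mathbf V=\widehat X(\widehat{\mathbf E}-R\widetilde{\mathbf E})+RX(\widetilde{\mathbf E}-\mathbf E),$$
$$\widehat y-y=B^{\mathsf T}L_{\mathrm D}(\mathbf E-\widetilde{\mathbf E})-(RB)^{\mathsf T}\widehat L_{\mathrm D}(\widehat{\mathbf E}-R\widetilde{\mathbf E}).$$
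The first identity yields $\|\widehat{\mathbf V}-R\mathbf V\|_{\widehat\mu}\le\|\widehat{\mathbf E}-R\mathbf E\|_{\widehat\mu}+C\eta$. Lemma 14 then gives $\|\widehat{\mathbf E}-R\mathbf E\|_{\widehat\mu}\le C\eta$. The entries of $B$ lie in $[0,1]$, so the second identity and the Cauchy–Schwarz inequality give $\|\widehat y-y\|_\infty\le C\eta$. Take $\eta=c\varepsilon$. ∎

*Remark 8.* Prescribed steady states can be matched exactly. Let $\delta^*$ be an equilibrium for a constant input, and add the two vectors $E\cos\delta^*$ and $E\sin\delta^*$ to $\mathcal S_0$. By Proposition 7, $R\delta^*$ is an equilibrium of the reduced system with the same port currents.

## V. Lower Bounds

We now show that no method improves the growth rate in Theorem 3 while keeping the reactances positive.

**Theorem 9.** *Let $m=1$, and fix any $\kappa\ge2$ and $T,\rho>0$. For small $\varepsilon$, the following hold.*

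1. *There is a $2$-bounded power system, initially at rest in a stable equilibrium, such that every $\kappa$-bounded power system $\varepsilon$-equivalent to it has at least $\exp(e^{ch(\varepsilon)})$ generators.*
2. *There are at least $\exp(e^{ch(\varepsilon)})$ power systems, all $2$-bounded, no two of which are $2\varepsilon$-equivalent.*

*Remark 10.* In part 1, the network, generator data, and initial condition of the equivalent need not be related to those of the original.

Part 2 shows that any description of the response to accuracy $\varepsilon$ needs $e^{ch(\varepsilon)}$ bits in the worst case. A signed system has $O(\widehat n^2)$ parameters. Hence the bound in Theorem 6 cannot be lowered to $e^{o(h(\varepsilon))}$ by equivalents whose parameters have word length polynomial in $\log(1/\varepsilon)$.

The proof takes three propositions. The first shows that the port response determines certain averages over the generators. The second shows that these averages can detect a hypercube in the network. The third shows that every equivalent with positive reactances must reproduce a large part of that hypercube.

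For a one-port power system, put $\omega=\dot\delta$ and
$$W_{ij}=\frac{\mu_iE_iE_jX_{ij}}{M_i},\qquad\beta_i=\frac{\mu_iE_iB_i}{M_i},\qquad Z=\sum_iM_i\beta_iz_i.$$
Connectedness gives $\beta_i>0$. The system reads
$$\dot\omega_i=\frac{f_i-D_i\omega_i}{M_i}+\sum_{j\ne i}W_{ij}\sin(\delta_j-\delta_i)+\beta_i\operatorname{Im}(uz_i^{-1}),\qquad y=Yu-Z.\tag{8}$$
Let $F_u$ be its vector field in $(\delta,\omega)$ for a constant $u$. Define
$$s_i=\beta_i^2,\qquad K_{ij}=\beta_i^3\beta_j^3(s_i-s_j)^2W_{ij},\qquad\langle\varphi\rangle=\sum_iM_i\varphi_i.$$
In a $\kappa$-bounded power system,
$$K_{ij}\ge0,\qquad M_iK_{ij}=M_jK_{ji},\qquad \|s\|_\infty,\ \|K\|_\infty,\ \langle\mathbb 1\rangle\le C.\tag{9}$$

We define formal *monomials* recursively. The symbol $s$ is a monomial of size $1$. If $\varphi$ and $\psi$ have sizes $r$ and $r'$, then $\varphi\psi$ has size $r+r'+1$ and $K\varphi$ has size $r+1$. In each one-port power system, a monomial evaluates to a vector indexed by the generators.

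**Proposition 11.** *There is an absolute constant $\alpha>0$ with the following property. If two $\kappa$-bounded one-port power systems are $\varepsilon$-equivalent, with $\varepsilon\le1$, then their values of $\langle\varphi\rangle$ differ by at most $(Cr)^{Cr}\varepsilon^\alpha$ for every monomial $\varphi$ of size $r$.*

*Proof.* We treat complex vector fields as derivations and write $U(\psi)=\sum_i\psi_i\partial_{\omega_i}$. Then
$$F_u=F_0+\frac{1}{2\imath}\bigl(u\,U(\beta z^{-1})-\bar u\,U(\beta z)\bigr).$$
Thus $F_0$ and $U(\beta z^{\pm1})$ are fixed linear combinations of the three admissible fields $F_1,F_{1+\rho},F_{1+\imath\rho}$.

For a constant vector $g$ and $p=\pm1$, a direct calculation gives
$$H^p(g):=-\imath[U(gz^p),F_0]=\sum_ig_iH^p_i,\qquad H_i^p=z_i^p\Bigl(-\imath\partial_{\delta_i}+\bigl(\imath D_i/M_i-p\omega_i\bigr)\partial_{\omega_i}\Bigr).$$
For $i\ne j$ and integers $a,b$,
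$$[H_i^p,z_i^az_j^b\partial_{\omega_i}]=(a+p)z_i^{a+p}z_j^b\partial_{\omega_i},\qquad[H_j^p,z_i^az_j^b\partial_{\omega_i}]=b\,z_i^az_j^{b+p}\partial_{\omega_i}.\tag{10}$$
The bracket with $H_l^p$ vanishes for $l\ne i,j$.

For a constant vector $\varphi$, put
$$U_\varphi=U(z\varphi/\beta),\qquad H_\varphi=H^1(\varphi/\beta)=-\imath[U_\varphi,F_0],\qquad H_-=H^{-1}(\beta).$$
We have $U_s=U(\beta z)$. By (10), $[H_-,U(z^2g)]=U_{sg}$ and $[H_\varphi,U_\psi]=2U(z^2\varphi\psi/s)$. Therefore
$$U_{\varphi\psi}=\tfrac12[H_-,[H_\varphi,U_\psi]].\tag{11}$$

To generate $K$, consider
$$N(\varphi,\psi):=[H_\varphi,[H_\psi,F_0]]=\sum_{i,j}\frac{\varphi_i\psi_j}{\beta_i\beta_j}[H_i^1,[H_j^1,F_0]].$$
The terms with $i=j$ depend on $\varphi,\psi$ only through the product $\varphi\psi$. The terms with $i\ne j$ involve only the coupling between $i$ and $j$. Since $\sin(\delta_j-\delta_i)=(z_i^{-1}z_j-z_iz_j^{-1})/(2\imath)$, formula (10) gives
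$$[H_i^1,[H_j^1,\sin(\delta_j-\delta_i)\partial_{\omega_i}]]=-\imath z_i^2\partial_{\omega_i},$$
and the same holds with $H_i^1$ and $H_j^1$ exchanged. The terms with $i\ne j$ therefore sum to
$$-\imath\sum_{i\ne j}W_{ij}\frac{\varphi_i\psi_j+\varphi_j\psi_i}{\beta_i\beta_j}z_i^2\partial_{\omega_i}.$$

In $N(s\varphi,s)-N(\varphi,s^2)$, the terms with $i=j$ cancel. Consequently,
$$U_{\Delta\varphi}=\imath[H_-,N(s\varphi,s)-N(\varphi,s^2)],\tag{12}$$
where
$$(\Delta\varphi)_i:=\sum_j\frac{\beta_i}{\beta_j}W_{ij}(s_i-s_j)(\varphi_is_j-\varphi_js_i).$$
Expanding the right-hand side below shows that
$$K\varphi=\Delta(s^3\varphi)-s\Delta(s^2\varphi).\tag{13}$$

Formulas (11)–(13) express $U_{\varphi\psi}$ and $U_{K\varphi}$ by a bounded number of brackets, linearly in each of the fields $U_\varphi$, $U_\psi$ involved. By induction, for a monomial $\varphi$ of size $r$, the field $H_\varphi$ is a linear combination of nonempty words in $F_1,F_{1+\rho},F_{1+\imath\rho}$. The words have length at most $Cr$, and the absolute values of the coefficients sum to at most $C^r$. The combination is the same for all systems.

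Finally, at every state,
$$H_\varphi\overline Z=-\sum_iM_i\varphi_i=-\langle\varphi\rangle.$$
Evaluate this identity at the two initial states and apply Lemma 15 to each word. ∎

We next define the hard system $\Sigma_k$, for large $k$. Let
$$d=2^k,\qquad\theta=k^{-2},\qquad\zeta=\theta^2/d^2.$$
Let $\mathcal T$ be the binary tree of words over $\{+,-\}$ of length at most $k+1$. Let $\mathcal Q=\{\pm1\}^d$ be the cube whose coordinates are indexed by the words $w$ of length $k$.

There is a generator of rating $1/(8d)$ at each vertex of $\mathcal T$, and one of rating $2^{-d-1}$ at each vertex of $\mathcal Q$. The lines are as follows.

| Line | Susceptance (inverse reactance) |
|---|---|
| generator bus $i$ to the port | $\mu_i$ |
| edge of $\mathcal T$ | $\theta/(8d)$ |
| edge of $\mathcal Q$ | $\theta\,2^{-d-1}/d$ |
| $x\in\mathcal Q$ to the leaf $wx_w$, for each $w$ | $\zeta\,2^{-d-1}/d$ |

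We distinguish nine *types* of generators. The root is one type. The other tree vertices form six types, according to their length modulo $3$ and their last letter. The cube vertices form two types, according to parity. Let $M_i/\mu_i$ take nine fixed distinct values in $[1,2]$, one per type. Put $D_i=M_i$, $E_i=1$, $f_i=0$, and $\delta(0)=\dot\delta(0)=0$.

This system is $2$-bounded. For $u=1$, its initial state is a strict local minimum of the energy, and hence a stable equilibrium.

Let $L_{\mathrm D}A$ be the Laplacian of the last three families of lines. Then
$$\|A\|_\infty\le6\theta,\qquad X=(2I+A)^{-1},\qquad B=\tfrac12\mathbb 1.$$
In particular, $s_i=(\mu_i/2M_i)^2$ identifies the type of $i$.

Call a real linear combination of monomials a *short expression* if the monomials have size $O(k)$ and the absolute values of the coefficients sum to $k^{O(k)}$. Short expressions remain short under a bounded number of products and applications of $K$, and under sums of $2^{O(k)}$ terms.

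**Proposition 12.** *In $\Sigma_k$, let $q$ be the indicator vector of $\mathcal Q$. Let $\xi_w$ equal $x_w$ at $x\in\mathcal Q$ and vanish on $\mathcal T$. Then $q$ and all $\xi_w$ are values of short expressions.*

*Proof.* By interpolation, the indicator of each type $a$ is a fixed polynomial in $s$ without constant term. This proves the claim for $q$. Let $\Pi_a$ be multiplication by that indicator. For $a\ne a'$, the matrix $\Pi_aX\Pi_{a'}$ is a fixed multiple of $\Pi_aK\Pi_{a'}$.

For $\sigma\in\{+,-\}$, define
$$S_\sigma=\frac4\theta\sum_{a'}\Pi_{a(a',\sigma)}X\Pi_{a'}.$$
Here $a'$ runs over the seven tree types, and $a(a',\sigma)$ is the type obtained by appending $\sigma$ to a word of type $a'$. It differs from $a'$.

We have $X=I/2-A/4+O(\theta^2)$ in the maximum row sum norm. The tree block of the remainder is symmetric, because all tree ratings are equal. It is therefore also $O(\theta^2)$ as an operator on $\ell^1(\mathcal T)$. The parent and the children of a vertex have different lengths modulo $3$. Hence, on $\ell^1(\mathcal T)$, the operator $S_\sigma$ is within $O(\theta)$ of the shift that sends the unit vector $e_v$ to $e_{v\sigma}$, or to zero if $v$ is a leaf.

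For a word $v=v_1\cdots v_r$, put $\varphi_v=S_{v_r}\cdots S_{v_1}e_{\mathrm{root}}$. This is the value of a short expression, it is supported on $\mathcal T$, and
$$\|\varphi_v-e_v\|_1\le(1+O(\theta))^{k+1}-1=O(1/k).\tag{14}$$
The square matrix with columns $\varphi_v$, $v\in\mathcal T$, thus has an inverse of $\ell^1$ operator norm at most $2$. It follows that every $e_v$ is exactly the value of a short expression.

Put $g_w=e_{w+}-e_{w-}$. From the table of lines,
$$Ag_w=(\theta+2\zeta)g_w-\frac\zeta d\xi_w,\qquad A\xi_w=\Bigl(\frac{2\theta}d+\zeta\Bigr)\xi_w-2\zeta g_w.$$
We invert $2I+A$ on the span of $g_w$ and $\xi_w$, where its determinant $\vartheta$ lies in $[4,9]$. This gives
$$\xi_w=\frac{\vartheta d}{\zeta}\,q\,(Xg_w).$$
Only blocks of $X$ between different types occur here, and $\vartheta d/\zeta=2^{O(k)}$. So $\xi_w$ is the value of a short expression. ∎

**Proposition 13.** *There is a constant $C_1$ such that, for large $k$, every $\kappa$-bounded power system that is $k^{-C_1k}$-equivalent to $\Sigma_k$ has at least $2^{cd}$ generators.*

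*Proof.* From now on, $q$ and $\xi_w$ denote the expressions found in Proposition 12, which can be evaluated in either system. Define
$$e=(q^2-q)^2+\sum_w(\xi_w^2-q)^2,\qquad t_w(i,j)=\tfrac12(q_iq_j-\xi_{w,i}\xi_{w,j}),$$
$$a_w=\sum_{i,j}M_iK_{ij}\,t_w(i,j)\Bigl(2-\sum_{w'}t_{w'}(i,j)\Bigr),\qquad b_w=\sum_iM_i\Bigl(\sum_jK_{ij}t_w(i,j)\Bigr)^2.$$
Since $\sum_{i,j}M_iK_{ij}\varphi_i\psi_j=\langle\varphi K\psi\rangle$, each of $\langle e\rangle,a_w,b_w$ has the form $\langle\varphi\rangle$ for a short expression $\varphi$. By Proposition 11, their values in $\varepsilon$-equivalent systems differ by at most $k^{O(k)}\varepsilon^\alpha$.

*Values in $\Sigma_k$.* Here $e=0$, and $t_w(i,j)$ indicates that $i$ and $j$ are cube vertices differing in coordinate $w$. For cube vertices, $M_iK_{ij}=c_0\mu_iX_{ij}$ if their Hamming distance is odd, and $K_{ij}=0$ otherwise. The constant $c_0>0$ is absolute.

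Deleting the lines between the cube and the tree changes $A$ by at most $4\zeta$, and hence $X$ by at most $\zeta$, in the maximum row sum norm. After this deletion, the cube block of $X$ is
$$\sum_{r\ge0}\frac{\theta^r}{(2+\theta)^{r+1}}\Omega^r,$$
where $\Omega$ is the transition matrix of the simple random walk on $\mathcal Q$. After $r$ steps, the walk is at distance at most $r$ from its start, and coordinate $w$ has changed with probability at most $r/d$. Separating the term $r=1$, we obtain
$$a_w=\frac{c_0\theta}{2(2+\theta)^2d}+O(\theta^2/d)+O(\zeta d),\qquad b_w=O\bigl((\theta/d+\zeta)^2\bigr).$$
Thus
$$a_w\ge c\,\theta/d,\qquad b_w\le C\theta^2/d^2.\tag{15}$$

*Rounding in the equivalent.* For the rest of the proof, all quantities refer to the equivalent, and we omit hats. Let $\mathcal C=\{i:q_i\ge1/2\}$, with indicator $\widetilde q$. Label each $i\in\mathcal C$ by the cube vertex $x(i)=(\operatorname{sign}\xi_{w,i})_w$, with $\operatorname{sign}0=1$. Let $\widetilde\xi_{w,i}=x_w(i)$ on $\mathcal C$ and $\widetilde\xi_{w,i}=0$ elsewhere. Then
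$$|q_i-\widetilde q_i|\le2\sqrt{e_i},\qquad|\xi_{w,i}-\widetilde\xi_{w,i}|^2\le|\xi_{w,i}^2-\widetilde q_i|\le3\sqrt{e_i}.$$

By (9), all entries of short expressions have modulus at most $k^{O(k)}$. Let $\widetilde t_w,\widetilde a_w,\widetilde b_w$ be defined from the rounded vectors. Using (9) and Hölder's inequality,
$$|a_w-\widetilde a_w|+|b_w-\widetilde b_w|\le k^{O(k)}\sum_{i,j}M_iK_{ij}\bigl(e_i^{1/4}+e_j^{1/4}\bigr)\le k^{O(k)}\langle e\rangle^{1/4}\le k^{O(k)}\varepsilon^{\alpha/4}.$$
Take $\varepsilon=k^{-C_1k}$ with $C_1$ large. Then $\widetilde a_w$ and $\widetilde b_w$ satisfy (15), with other constants.

*Counting labels.* Let $p(x)$ be the total inertia of the generators in $\mathcal C$ with label $x$. Fix $w$. On every cube edge in direction $w$, choose an endpoint with the smaller value of $p$. Let $\mathcal C_w$ consist of the generators whose labels were chosen.

The quantity $\widetilde t_w(2-\sum_{w'}\widetilde t_{w'})$ equals one on pairs in $\mathcal C$ whose labels differ exactly in coordinate $w$, and it is nonpositive on all other pairs. Each pair of the first kind has one member in $\mathcal C_w$. Because $M_iK_{ij}$ is symmetric and **nonnegative**,
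$$\widetilde a_w\le2\sum_{i\in\mathcal C_w}M_i\sum_jK_{ij}\widetilde t_w(i,j)\le2\Bigl(\widetilde b_w\sum_{i\in\mathcal C_w}M_i\Bigr)^{1/2}.$$
By (15), $\sum_{i\in\mathcal C_w}M_i\ge c$. Summing over $w$ gives
$$\sum_{\text{edges }\{x,x'\}}\min\{p(x),p(x')\}\ge cd.$$
The total mass of $p$ is at most $C$. By Lemma 16, at least $2^{cd}$ different labels occur, and each requires its own generator. ∎

*Proof of Theorem 9.* Let $k=\lfloor c'h(\varepsilon)\rfloor$, with $c'$ so small that $2\varepsilon\le k^{-C_1k}$. Part 1 follows from Proposition 13, since $d=2^k$.

For part 2, delete the cube and an arbitrary subset of the $2d$ leaves from $\Sigma_k$. This produces $2^{2d}$ power systems, all $2$-bounded and with $B=\frac12\mathbb 1$. The proof of (14) applies to each of them with the same expressions $\varphi_v$, where $e_v$ is read as zero for a deleted leaf. If a leaf $v$ is present in one system and absent in another, their values of $\langle\varphi_v\rangle$ therefore differ by at least $1/(16d)$. By Proposition 11, the two systems are not $k^{-C_1k}$-equivalent, provided $C_1$ was chosen large enough. ∎

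## VI. Illustrative Example

The system $\Sigma_k$ has $n=2^d+4d-1$ generators, so $k=\Theta(\log\log n)$. Take $\varepsilon=k^{-C_1k}$, for which $h(\varepsilon)=\Theta(k)$. The numbers of generators needed by $2$-bounded equivalents compare as follows.

| Response to be matched | Reactances | Generators |
|---|---|---|
| nonlinear | positive | at least $n^c$ |
| nonlinear | signed | at most $(\log n)^C$ |
| linearized | positive | at most $C\log\log n$ |

The first two rows follow from Proposition 13 and Theorem 6. For the third, linearize (8) at $\delta=0$, $u=1$. This gives
$$\ddot\delta+\dot\delta+S\delta=\beta\operatorname{Im}u,\qquad y=\langle\beta\rangle(u-1)-\imath\langle\beta\delta\rangle,$$
where $S=\operatorname{diag}(\mu_i/M_i)(I-X)$. The matrix $S$ is self-adjoint for the inner product weighted by the $M_i$. Its spectrum lies in $[1/4,1]$, and $S\mathbb 1=\beta$.

Let $\nu$ be the spectral measure of $S$ at $\mathbb 1$. Then $\langle\beta\rangle=\int\lambda\,d\nu$, and the transfer function from $\operatorname{Im}u$ to $\langle\beta\delta\rangle$, in the Laplace variable $p$, is
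$$\int\frac{\lambda^2}{p^2+p+\lambda}\,d\nu(\lambda).$$

Replace $\nu$ by its $r$-point Gauss rule, with nodes $\lambda_j$ and weights $\nu_j$, or keep $\nu$ if it has at most $r$ atoms. The result is realized by a $2$-bounded star network. Its $j$th generator has $M_j=D_j=\nu_j$, $\mu_j=2\lambda_j\nu_j$, $E_j=1$, and $f_j=0$, and its bus is joined only to the port, with susceptance $\mu_j$.

In the impulse response of $(p^2+p+\lambda)^{-1}$ on $[0,T]$, the coefficient of $\lambda^j$ has modulus at most $T^{2j+1}/(2j+1)!$. The Gauss rule is exact up to degree $2r-1$, so the two linearized responses differ by at most $(C/r)^r$. Hence $r=O(k)$ suffices. The cost in the first row of the table is therefore invisible to small-signal analysis.

## VII. Conclusions

For lossless power systems with bounded per-unit generator data, a fixed number of ports, bounded inputs, and a fixed horizon, the worst-case size of an equivalent with positive reactances is $\exp(e^{\Theta(h(\varepsilon))})$. The upper bound is attained by midpoint aggregation for any fixed number of ports, and the lower bound already holds for one. Allowing negative reactances reduces the size to at most $e^{O(h(\varepsilon))}$, while keeping the generator model, reciprocity, and a positive semidefinite network matrix. Negative reactances in an equivalent can thus be necessary for it to be small.

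The results are asymptotic. Their constants grow with the horizon, and we have not addressed the efficient computation of $\mathcal S_0$. Bounds that are uniform in time for stable operating regions remain open. So does a lower bound for signed equivalents with parameters of unlimited precision.

## Appendix

**Lemma 14.** *Consider a $\kappa$-bounded power system and a $\kappa$-bounded signed power system, driven by the same input. Let $R$ assign to each generator of the second a generator of the first whose data differ by at most $\eta$. Let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $\|\cdot\|_{\widehat\mu}$. Suppose that*
$$\|\widehat{\mathbf V}-R\mathbf V\|\le\|\widehat{\mathbf E}-R\mathbf E\|+\eta\quad\text{on }[0,T].$$
*Then $\widehat\delta-R\delta$, $\widehat{\mathbf E}-R\mathbf E$, and $\widehat{\mathbf V}-R\mathbf V$ have norm at most $C\eta$ on $[0,T]$.*

*Proof.* By (3), $\|\mathbf V\|_\infty\le C$, so $\dot\delta$ and $\ddot\delta$ are bounded entrywise by $C$. Put $e=\widehat\delta-R\delta$. Then $\|\widehat{\mathbf E}-R\mathbf E\|\le\kappa\|e\|+C\eta$. Moreover,
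$$\widehat{\mathbf E}\,\overline{\widehat{\mathbf V}}-(R\mathbf E)\overline{R\mathbf V}=\widehat{\mathbf E}\,\overline{(\widehat{\mathbf V}-R\mathbf V)}+(\widehat{\mathbf E}-R\mathbf E)\overline{R\mathbf V},$$
where the multipliers $\widehat{\mathbf E}$ and $R\mathbf V$ are bounded entrywise. Dividing each swing equation by its rating and subtracting gives $\|\ddot e\|\le C(\|e\|+\|\dot e\|+\eta)$. The claim follows from Gronwall's inequality. ∎

**Lemma 15.** *There is an absolute constant $\alpha>0$ with the following property. Let two $\kappa$-bounded one-port power systems be $\varepsilon$-equivalent, with $\varepsilon\le1$, and let $u_1,\dots,u_\ell$ be admissible input values, with $\ell\ge1$. Then the values of $F_{u_1}\cdots F_{u_\ell}Z$ at the two initial states differ by at most $(C\ell)^\ell\varepsilon^\alpha$. The same holds for $\overline Z$.*

*Proof.* In each system, follow $F_{u_1},\dots,F_{u_\ell}$ for times $\tau_1,\dots,\tau_\ell$. Let $\Xi(\tau_1,\dots,\tau_\ell)$ be the difference of the resulting values of $Z$. We must bound $\partial_{\tau_1}\cdots\partial_{\tau_\ell}\Xi(0)$.

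By (3), the fields and $Z$ are bounded by $C$ on the complex unit ball, in the maximum norm, around the initial state. Hence $\Xi$ is holomorphic and bounded by $C$ for $|\tau_j|\le r_0/\ell$, where $r_0\in(0,T)$ is a constant. For real $\tau_j\in[0,r_0/\ell]$, continue the input with the value $1$ after the last interval. Then (8) gives $|\Xi-(Y-\widehat Y)|\le\varepsilon$.

Define
$$G(\tau)=\sum_{a\in\{0,1\}^\ell}(-1)^{\ell-|a|}\,\Xi(\tau a).$$
The alternating sum removes every Taylor monomial of $\Xi$ that omits a variable. So the coefficient of $\tau^\ell$ in $G$ is the required derivative. Also, $|G|\le C2^\ell$ on the disc of radius $r_0/\ell$, and $|G|\le2^\ell\varepsilon$ on $[0,r_0/\ell]$.

We use the two-constants theorem [17] in the following form. There is an absolute $\alpha>0$ such that a holomorphic function bounded by $1$ on the unit disc, and by $\varepsilon$ on $[0,1)$, is bounded by $\varepsilon^\alpha$ on the disc of radius $1/2$. After rescaling, Cauchy's estimate bounds the coefficient by $C(4\ell/r_0)^\ell\varepsilon^\alpha$. The fields are real, so conjugation gives the claim for $\overline Z$. ∎

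**Lemma 16.** *Let $p\ge0$ be a function on $\{\pm1\}^d$ whose support has $N\ge1$ points. Then*
$$\sum_{\text{edges }\{x,x'\}}\min\{p(x),p(x')\}\le\tfrac12\log_2N\sum_xp(x).$$

*Proof.* Normalize $p$ to a probability distribution, let $x$ have law $p$, and let $\mathsf H$ denote entropy in bits. The chain rule, and the fact that conditioning reduces entropy, give
$$\log_2N\ge\mathsf H(x)\ge\sum_w\mathsf H\bigl(x_w\mid(x_{w'})_{w'\ne w}\bigr).$$
The entropy of a coin with bias $t$ is at least $2\min\{t,1-t\}$. So the $w$th term is at least twice the sum of $\min\{p(x),p(x')\}$ over the edges in direction $w$. ∎
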